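# Estimation of Poisson Parameters and Their Subtotals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a vector of Poisson means when the loss is a weighted sum of standardised squared errors for an arbitrary family of subtotals. The loss of Stoltenberg and Hjort (2019) is the case where the family consists of the single cells and the grand total. The maximum likelihood estimator is always minimax. We prove that it is admissible if and only if the family consists of one set or of two overlapping sets, and we construct a dominating estimator in every other case. When no cell belongs to all the sets, there is a dominating class in closed form, which contains that of Stoltenberg and Hjort. For losses that include each single cell and weight the cells equally, we also decide when estimators of the Clevenson–Zidek type are admissible. The answer depends on an integrability condition, which holds for hierarchies and fails for two-way tables. An application settles the admissibility of a Poisson process as an estimator of its cumulative intensity.

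*Key words:* admissibility; contingency tables; minimax; Poisson; shrinkage; subtotals

## 1 Introduction

Suppose that $Y_1,\ldots,Y_p$ are independent Poisson counts with positive means $\theta_1,\ldots,\theta_p$, and write $Z=\sum_iY_i$ and $\gamma=\sum_i\theta_i$. Clevenson and Zidek (1975) showed that $Y$ is inadmissible under the loss $\sum_i(\delta_i-\theta_i)^2/\theta_i$ when $p\ge2$. Their estimator can be far too small for the total $\gamma$. This led Stoltenberg and Hjort (2019), henceforth SH, to the loss
$$L_c(\theta,\delta)=\sum_{i=1}^p\frac{(\delta_i-\theta_i)^2}{\theta_i}+c\,\frac{(\sum_i\delta_i-\gamma)^2}{\gamma}.$$
Their Theorem 2 gives a class of estimators dominating $Y$ under $L_c$. Their Theorem 3 shows that its central member,
$$\delta^c=\Bigl\{1-\frac{p-1}{p-1+(1+c)Z}\Bigr\}Y,\tag{1.1}$$
is admissible.

The grand total is seldom the only sum of interest. A table has row and column totals, districts add up to regions, and counts over time are accumulated. For a set $A$ of cells and a vector $x$, write $x_A=\sum_{i\in A}x_i$. We consider
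$$L_w(\theta,\delta)=\sum_{A\in\mathcal A}w_A\frac{(\delta_A-\theta_A)^2}{\theta_A},\tag{1.2}$$
where $\mathcal A$ is any family of distinct nonempty sets covering $\{1,\ldots,p\}$ and the weights $w_A$ are positive. Estimators take values in $\mathbb R^p$, so estimated subtotals must be sums of estimated cells. Put
$$W=\sum_Aw_A,\qquad m_i=\sum_{A\ni i}w_A.$$
Our main result decides, for every such loss, whether $Y$ can be improved.

**Theorem 1.** *Under $L_w$ the estimator $Y$ is minimax, with constant risk $W$. It is admissible if and only if $\mathcal A$ consists of a single set, or of two sets with a cell in common. In every other case there is an estimator with nonnegative components whose risk is below $W$ for all $\theta$.*

The answer does not depend on the weights. For example, $Y$ is admissible for the two sums $\theta_1$ and $\theta_1+\theta_2$. It becomes inadmissible when either $\theta_2$ or $\theta_1+\theta_2+\theta_3$ is added to the list.

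Most earlier work concerns losses that are sums over single cells; see Peng (1975), Tsui and Press (1982), Hwang (1982), and Johnstone (1984, 1986). Unequal cell weights are treated in Section 7 of SH and by Hamura and Kubokawa (2020). The closest later work we know is Hamura (2023), who obtains dominance results for an entropy analogue of $L_c$ on a balanced hierarchy, with additional aggregated observations. We have found no treatment of (1.2) for crossing sets or for general nested sets.

Section 2 proves minimaxity and the admissible cases of Theorem 1. Sections 3 and 4 complete the proof, for families without and with a cell common to all sets. Section 3 contains Theorem 2 of SH as a special case, and Section 4 includes the application to Poisson processes. Section 5 extends Theorem 3 of SH and shows where the extension stops. Section 6 has concluding remarks, and two calculations are placed in the Appendix.

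## 2 The $L_w$ loss function

**2.1 Risk identities.** Each $Y_A$ is Poisson with mean $\theta_A$, so $Y$ has risk $W$. An estimator $\delta=Y-g(Y)$ with finite risk has
$$R(\delta,\theta)-W=\sum_A\frac{w_A}{\theta_A}\,\mathrm E_\theta\{g_A^2-2(Y_A-\theta_A)g_A\}.\tag{2.1}$$
Let $D_A=\sum_{i\in A}\theta_i\,\partial/\partial\theta_i$. In the coordinates $s_i=\log\theta_i$, this is differentiation along the indicator vector $1_A$. If the risk is finite everywhere, then $\mu_A(\theta)=\mathrm E_\theta\,g_A$ is smooth, and termwise differentiation of its power series gives
$$\mathrm E_\theta(Y_A-\theta_A)g_A=D_A\mu_A.\tag{2.2}$$

For constructing estimators we use a second pair of formulae. Let $e_i$ be the $i$th unit vector. For a function $h$ of the data, put
$$S_Ah(y)=(y_A+1)h(y)-\sum_{i\in A}y_ih(y-e_i),$$
where terms with $y_i=0$ are zero.

**Lemma 1.** *For bounded $h$ and $i\in A$,*
$$\mathrm E_\theta(Y_A-\theta_A)Y_ih(Y-e_i)=\theta_i\,\mathrm E_\theta\,S_Ah(Y),\tag{2.3}$$
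$$\mathrm E_\theta\Bigl\{\sum_{j\in A}Y_jh(Y-e_j)\Bigr\}^2\le\theta_A\,\mathrm E_\theta(Y_A+1)h(Y)^2.\tag{2.4}$$

*Proof.* We use the identity $\mathrm E_\theta Y_if(Y-e_i)=\theta_i\mathrm E_\theta f(Y)$ (Hudson, 1978). It turns the left side of (2.3) into $\theta_i\mathrm E_\theta(Y_A+1-\theta_A)h(Y)$, and a second application removes $\theta_A$. By Cauchy–Schwarz, the square in (2.4) is at most $Y_A\sum_{j\in A}Y_jh(Y-e_j)^2$. Applying the identity to each term gives (2.4). ∎

**2.2 Minimaxity.** Let $f(s)$ be smooth and compactly supported, with $\int f^2\,ds=1$. Use (2.1), (2.2) and $\mathrm E_\theta g_A^2\ge\mu_A^2$, and integrate by parts. Since $D_A\theta_A^{-1}=-\theta_A^{-1}$,
$$\int(R-W)f^2\,ds\ge\sum_A\int\frac{w_A}{\theta_A}\{\mu_A^2f^2+2\mu_Af(2D_Af-f)\}\,ds\ge-\sum_A\int\frac{w_A}{\theta_A}(2D_Af-f)^2\,ds.$$
The last expression tends to zero when $f$ is translated to infinity along $(1,\ldots,1)$. Hence every estimator has maximum risk at least $W$.

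**2.3 Two overlapping subtotals.** Let $\mathcal A=\{A,B\}$ and $k\in A\cap B$. A single set is covered by taking $B=A$ and splitting its weight. We adapt the information inequality method of Hodges and Lehmann (1951), as used in two dimensions by Stein (1956).

Suppose that $Y-g$ has risk at most $W$ everywhere. Put $r_A=\theta_k/\theta_A$ and $r_B=\theta_k/\theta_B$. These lie in $(0,1]$ and satisfy $D_Ar_A=D_Br_B=0$. Fix $s^0$ and consider the points $s^0+v_11_A+v_21_B$, for $v\in\mathbb R^2$. Define the vector field
$$F(v)=(w_Ar_A\mu_A,\ w_Br_B\mu_B).$$
Multiplying (2.1) by $\theta_k$ gives
$$\frac{|F|^2}{W}\le w_Ar_A\mathrm E_\theta g_A^2+w_Br_B\mathrm E_\theta g_B^2\le2\,\mathrm{div}\,F.\tag{2.5}$$

Let $K(t)=\int_{|v|\le t}|F|^2\,dv$. The divergence theorem and Cauchy–Schwarz give $K(t)^2\le CtK'(t)$ for a constant $C$. If $K(t_0)>0$, it follows that $1/K(t_0)\ge C^{-1}\log(t/t_0)$ for all $t>t_0$, which is impossible. Hence $F=0$, and (2.5) forces $g_A=g_B=0$. The competitor therefore has the same loss as $Y$, and $Y$ is admissible.

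## 3 A dominating class of estimators

Assume in this section that no cell belongs to every set. Equivalently, $m_i<W$ for all $i$. Consider estimators
$$\delta_i(Y)=\{1-\phi(Y-e_i)\}Y_i,\qquad i=1,\ldots,p,\tag{3.1}$$
with $\phi$ bounded. The shift in the argument lets Lemma 1 handle all subtotals at once. With $V=\sum_im_iy_i$, the lemma and (2.1) give $R(\delta,\theta)-W\le\mathrm E_\theta\Delta(Y)$, where
$$\Delta(y)=(V+W)\{\phi(y)^2-2\phi(y)\}+2\sum_{i=1}^pm_iy_i\phi(y-e_i).\tag{3.2}$$
This bound involves the family $\mathcal A$ only through $W$ and the $m_i$.

**Theorem 2.** *Choose numbers $u_i\ge m_i/(W-m_i)$, and put $u^*=\max_iu_i$ and $U=\sum_iu_iy_i$. Suppose that $\phi$ is not identically zero, that*
$$0\le\phi(y)\le\frac2{1+u^*+U},$$
*and that $(u^*+U)\phi(y)$ is nondecreasing in each $y_i$. Then the estimator (3.1) has risk below $W$ for all $\theta$.*

*Proof.* We show that
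$$\Delta(y)\le(V+W)\,\phi(y)\Bigl\{\phi(y)-\frac2{1+u^*+U}\Bigr\}\le0.\tag{3.3}$$
This is clear at $y=0$, so let $y\ne0$. For $y_i\ge1$, monotonicity gives
$$\phi(y-e_i)\le\phi(y)\Bigl(1+\frac{u_i}{u^*-u_i+U}\Bigr)\le\phi(y)\Bigl(1+\frac{u_i}U\Bigr).$$
Inserting this in (3.2) yields
$$\Delta\le(V+W)\phi^2-2\phi\,\tilde V/U,\qquad\text{where }\tilde V=\sum_i(W-m_i)u_iy_i.$$
The condition on $u_i$ can be written both as $(W-m_i)u_i\ge m_i$ and as $(W-m_i)(1+u_i)\ge W$. These give $\tilde V\ge V$ and $(1+u^*)\tilde V\ge WU$. Hence $(1+u^*+U)\tilde V\ge(V+W)U$, and (3.3) follows.

Finally, take $y$ with the smallest total among the points where $\phi>0$. There the sum in (3.2) vanishes and $0<\phi<2$, so $\Delta(y)<0$. This point has positive probability for every $\theta$. ∎

The bound (3.3) is smallest for $\phi=1/(1+u^*+U)$. This gives the nonnegative estimator
$$\delta_i^*=\Bigl\{1-\frac1{1+u^*-u_i+U}\Bigr\}Y_i,\qquad R(\delta^*,\theta)\le W-\mathrm E_\theta\frac{V+W}{(1+u^*+U)^2}.\tag{3.4}$$
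Call the loss *balanced* if all the $m_i$ have the same value $m$, and then put $d=W/m$. With $u_i=1/(d-1)$, the estimator becomes
$$\delta^*=\Bigl(1-\frac{d-1}{d-1+Z}\Bigr)Y.\tag{3.5}$$
This is the Clevenson–Zidek estimator with $d$ in place of the dimension.

**Example 3.1.** The loss $L_c$ is balanced, with $d=(p+c)/(1+c)$, and (3.5) is (1.1). Take $u_i=(1+c)/(p-1)$ and $\phi(y)=\varphi(z+1)$, where $z=\sum_iy_i$. Theorem 2 then shows that $\{1-\varphi(Z)\}Y$ dominates $Y$ whenever, for $z\ge1$,
$$0<\varphi(z)\le\frac{2(p-1)}{p-1+(1+c)z}$$
and $z\varphi(z)$ is nondecreasing. This includes Theorem 2 of SH.

**Example 3.2.** In a $k\times l$ table with $k,l\ge2$, give weight 1 to each cell, $c_1$ to each row total, $c_2$ to each column total and $c$ to the grand total. Then (3.5) dominates $Y$, with
$$d=\frac{kl+c_1k+c_2l+c}{1+c_1+c_2+c}.$$

## 4 Subtotals with a common cell

**4.1 A dominating estimator.** It remains to treat three or more sets with a common cell. If several cells are common to all sets, we merge them and later split the estimate of their sum equally. This does not change the loss. Label the common cell 0 and scale the weights so that $W=1$. Then $m_0=1$, and $m_i<1$ for $i\ne0$.

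Theorem 2 does not apply here. We shall combine weak shrinkage with a small transfer between three cells, on the logarithmic scale used by Peng (1975) for squared error loss.

No three vertices of a cube are collinear. Three distinct indicator vectors that all have a 1 in position 0 are therefore linearly independent. So the incidence matrix of $\mathcal A$ has rank at least three, and we can label two cells 1 and 2 so that its columns $0,1,2$ are independent. Their weighted Gram matrix is invertible. Hence there are vectors $\beta^1,\beta^2$, vanishing outside these three cells, with
$$\sum_{A\ni j}w_A\beta_A^a=I\{j=a\}\qquad\text{for }j=0,1,2\text{ and }a=1,2.\tag{4.1}$$
Fix $\varepsilon>0$ such that $\varepsilon(|\beta_A^1|+|\beta_A^2|)\le\frac12$ for all $A$.

For $t=(t_0,t_1,t_2)$ with $t_0>0$, and for $a=1,2$, define
$$x_a=\frac{t_a/t_0-m_a}\varepsilon,\qquad\Phi_0(t)=\frac{\exp(-x_1^2-x_2^2)}{t_0},\qquad\Phi_a(t)=\tfrac34\varepsilon\,\Phi_0(t)\sin x_a.$$
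Writing $\partial_j=\partial/\partial t_j$, we show in the Appendix that
$$\sum_{j=0}^2m_j\partial_j\Phi_0+\partial_1\Phi_1+\partial_2\Phi_2\ge\frac{\Phi_0}{2t_0}.\tag{4.2}$$

Let $T(n)=\sum_{j=1}^n1/j$, with $T(0)=0$. For a constant $N\ge1$, put
$$\ell=N+T(z),\qquad t(y)=(\ell,T(y_1),T(y_2)),\qquad J(y)=I\{y_1\ge1,\ y_2\ge1\}.$$
Finally, let $h_a(y)=J(y)\Phi_a(t(y))/(z+1)$ for $a=0,1,2$, and
$$g_i(y)=y_ih_0(y-e_i)+y_0\sum_{a=1}^2\beta_i^a\,h_a(y-e_0).\tag{4.3}$$

**Theorem 3.** *There are constants $N$, $\lambda>0$ and $k_0>0$, depending only on the loss, such that $\delta=Y-\lambda g(Y)$ has nonnegative components and*
$$R(\delta,\theta)\le W-k_0\,\mathrm E_\theta\frac{J(Y)}{Z\{N+T(Z)\}^2}<W\qquad\text{for all }\theta.$$
*The ratio is read as zero when $J=0$.*

*Proof.* All constants below, including those implied by $O(\cdot)$, are independent of $N$, $y$ and $\theta$. Let $r_A=\theta_0/\theta_A$, which lies in $[\theta_0/\gamma,1]$. By (2.3),
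$$\Lambda:=\sum_A\frac{w_A}{\theta_A}\mathrm E_\theta(Y_A-\theta_A)g_A=\sum_Aw_A\,\mathrm E_\theta\Bigl\{S_Ah_0+r_A\sum_{a=1}^2\beta_A^aS_Ah_a\Bigr\}.\tag{4.4}$$
If $J(y)=0$, every $S_Ah_a(y)$ vanishes. If $J(y)=1$, put $\eta=1-y_0/z$. The Appendix shows that then
$$z\,S_Ah_a(y)=P_{A,a}+Q_{A,a}+O(\eta\ell^{-2}+\ell^{-3}),\tag{4.5}$$
where
$$P_{A,a}=\frac{z-y_A}{z+1}\Phi_a(t(y))+\sum_{i\in A\cap\{1,2\}}I\{y_i=1\}\Phi_a(t(y-e_i)),$$
$$Q_{A,a}=\sum_{j\in A\cap\{0,1,2\}}\partial_j\Phi_a(t(y))=O(\ell^{-2}).$$
We bound the two kinds of terms in turn, using $e^{-2/\varepsilon^2}/\ell\le\Phi_0(t(y))\le1/\ell$.

Since $|\Phi_a|\le\varepsilon\Phi_0$, we have $|P_{A,a}|\le\varepsilon P_{A,0}$ for $a=1,2$. By the choice of $\varepsilon$,
$$\sum_Aw_A\Bigl\{P_{A,0}+r_A\sum_{a=1}^2\beta_A^aP_{A,a}\Bigr\}\ge\frac12\sum_Aw_AP_{A,0}\ge\frac{\Phi_0}{2(z+1)}\sum_{i\ne0}(1-m_i)y_i\ge\frac{k_1\eta}\ell$$
for some $k_1>0$.

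For the $Q$ terms, first replace $r_A$ by 1. By (4.1), their weighted sum is then the left side of (4.2). It is at least $k_1/\ell^2$, after decreasing $k_1$ if necessary. The replacement changes (4.4) by at most a constant times
$$(1-\theta_0/\gamma)\,\mathrm E_\theta\frac J{Z\ell^2}.$$
Given $Z\ge1$, the variable $\eta$ has mean $1-\theta_0/\gamma$, and $\Pr(J=1\mid Z,Y_0)$ is a nondecreasing function of $\eta$. Chebyshev's covariance inequality gives
$$(1-\theta_0/\gamma)\,\mathrm E(J\mid Z)\le\mathrm E(J\eta\mid Z).$$
The change is thus at most a constant times $\mathrm E_\theta\{J\eta/(Z\ell^2)\}$.

Collecting the terms, for some constant $C$,
$$\Lambda\ge\mathrm E_\theta\,\frac JZ\Bigl(\frac\eta\ell+\frac1{\ell^2}\Bigr)\Bigl(k_1-\frac C\ell\Bigr)\ge\frac{k_1}2\,\mathrm E_\theta\frac J{Z\ell^2},$$
provided that $N\ge2C/k_1$.

For the quadratic term, $0\in A$ implies $|g_A|\le\frac32\sum_{i\in A}y_ih_0(y-e_i)$. So (2.4) gives
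$$\sum_A\frac{w_A}{\theta_A}\mathrm E_\theta g_A^2\le\frac94\,\mathrm E_\theta(Z+1)h_0^2\le\frac94\,\mathrm E_\theta\frac J{Z\ell^2}.$$
By (2.1), the stated risk bound holds with $k_0=k_1\lambda/2$ whenever $\lambda\le2k_1/9$.

Lastly, $g$ is bounded, and $g_i(y)=0$ when $y_i=0$. Hence $\delta$ is nonnegative for small $\lambda$. ∎

Together with Sections 2 and 3, this proves Theorem 1.

**4.2 Cumulative intensities.** Let $Y(t)$ be a Poisson process on $[0,\tau]$ whose mean function $G$ is continuous and strictly increasing, with $G(0)=0$. Let $w$ be a finite nonzero measure on $(0,\tau]$. Remark B of SH introduces the loss
$$\int\frac{\{\widehat G(t)-G(t)\}^2}{G(t)}\,w(dt)$$
and discusses the minimaxity of $Y$. We can now decide its admissibility.

**Corollary 1.** *The estimator $Y$ of $G$ is admissible if and only if $w$ is concentrated on at most two points. Otherwise it is dominated by a nonnegative, nondecreasing estimator.*

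*Proof.* Let $w$ be concentrated on $t_1<t_2$; one point is treated in the same way. Suppose that some estimator dominates $Y$, strictly at $G^*$. Consider the submodel in which $dG^*$ is multiplied by one unknown constant on $(0,t_1]$ and by another on $(t_1,t_2]$. The two counts are sufficient in this submodel. Rao–Blackwellisation then contradicts Theorem 1 for $\mathcal A=\{\{1\},\{1,2\}\}$.

Otherwise, let $W$ be the total mass of $w$, and let $q(v)$, $0<v<W$, be its quantile function. There are three disjoint intervals $(v_j,v_j+l)$ such that
$$q(v_1+s)<q(v_2+s)<q(v_3+s)\qquad\text{for }0<s<l.$$
For each $s$, apply Theorem 3 to the three increments of $Y$ ending at these times. Use the family $\{\{1\},\{1,2\},\{1,2,3\}\}$ with equal weights, and call the three estimated subtotals $a(v_j+s)$. For all other $v$, put $a(v)=Y(q(v))$. Then $a\ge0$ and
$$\mathrm E\int_0^W\Bigl\{\frac{a(v)^2}{G(q(v))}-2a(v)+G(q(v))\Bigr\}\,dv<W.$$
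Replace $a$ by its nondecreasing rearrangement. By the Hardy–Littlewood inequality the integral does not increase, because $1/G(q(v))$ is nonincreasing. Next, average over each interval on which $q$ is constant. By Jensen's inequality this does not increase the integral either. The result is a nondecreasing function of $q(v)$, and it defines the required estimator. ∎

## 5 Admissibility of the shrinkage estimators

**5.1 An integrability condition.** Now let $p\ge2$, let the loss be balanced, and let $\mathcal A$ contain every single cell. The loss $L_c$ is of this kind, and $d=W/m>1$. We can write $L_w=(\delta-\theta)^{\rm t}M(\theta)(\delta-\theta)$, where
$$M(\theta)=\sum_A\frac{w_A}{\theta_A}1_A1_A^{\rm t}$$
is positive definite and satisfies $M(\theta)\theta=(m,\ldots,m)^{\rm t}$. Define
$$b(\theta)=M(\theta)^{-1}\sum_A\frac{w_A}{\theta_A}1_A.$$
Call the loss *integrable* if
$$\theta_j\frac{\partial b_i}{\partial\theta_j}=\theta_i\frac{\partial b_j}{\partial\theta_i}\qquad\text{for all }i,j.$$
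This is a finite list of identities between rational functions. It says that $b$ is the gradient of a smooth function $\Psi$ in the coordinates $s=\log\theta$. Equivalently,
$$\sum_{A\ni i}\frac{w_A}{\theta_A}(D_A\Psi-1)=0\qquad\text{for }i=1,\ldots,p.\tag{5.1}$$

The role of this condition is seen through the vector fields
$$X_i=\sum_{A\ni i}\frac{w_A}{\theta_A}D_A.$$
They satisfy $X_i\gamma=m$, $0\le X_i\theta_j\le m$ and $X_i\theta_i\ge w_{\{i\}}$. Integration by parts shows that (5.1) is equivalent to the measure $\rho=e^\Psi ds$ satisfying
$$\int X_if\,d\rho=0\qquad\text{for all }i\text{ and all }f\in C_c^\infty((0,\infty)^p).\tag{5.2}$$

Write $\pi=\theta/\gamma$ and $\pi^y=\prod_i\pi_i^{y_i}$. The following lemma provides a replacement for the uniform prior on $\pi$ used by SH.

**Lemma 2.** *If the loss is integrable, there is a probability distribution $r$ on the open simplex such that, whenever $y_i\ge1$,*
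$$\int\pi^y\{M(\pi)y\}_i\,dr=m(z+d-1)\int\pi^y\,dr.\tag{5.3}$$

*Proof.* Multiplying (5.1) by $\theta_i$ and summing gives $m\sum_i\theta_i\,\partial\Psi/\partial\theta_i=W$. So $e^\Psi$ is homogeneous of degree $d$, and $\rho=\gamma^{d-1}d\gamma\,r(d\pi)$ for a measure $r$ on the open simplex.

We first show that $r$ is finite. Along the flow of $\sum_iX_i$, the total $\gamma$ grows at rate $pm$ and each $\theta_j$ grows at rate at least $w_{\{j\}}$. The flow therefore exists for all positive times. At time 1 it has carried $\{\gamma\le1\}$ into a compact subset of $(0,\infty)^p$. By (5.2) and Liouville's theorem, it preserves $\rho$. Hence $\rho\{\gamma\le1\}<\infty$, and we may normalise $r$.

Let $f_\theta(y)$ be the Poisson probability function. Then
$$X_if_\theta(y)=f_\theta(y)\bigl[\{M(\theta)y\}_i-m\bigr].$$
Apply (5.2) to $f_\theta(y)\chi(s/n)$, where $\chi$ is smooth, compactly supported and equal to 1 near the origin. We have $|X_i\chi(s/n)|\le C/(n\theta_i)$ and $\{M(\theta)y\}_i\le mz/\theta_i$. Also, $f_\theta(y)/\theta_i$ is $\rho$-integrable when $y_i\ge1$. Letting $n\to\infty$ gives $\int X_if_\theta(y)\,d\rho=0$. Integrating out $\gamma$, with $M(\theta)=M(\pi)/\gamma$, gives (5.3). ∎

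**5.2 The admissibility theorem.** Consider the estimators
$$\delta^\kappa=\frac{\kappa(Z)}{Z+d-1}\,Y,\tag{5.4}$$
where $\kappa(0)=0$ and $\mathrm E_\gamma\kappa(Z)^2<\infty$ for all $\gamma$. The choice $\kappa(z)=z$ gives (3.5). Multinomial moments yield
$$\mathrm E\{Y^{\rm t}M(\theta)Y\mid Z\}=mZ(Z+d-1)/\gamma.\tag{5.5}$$
So the risk of $\delta^\kappa$ is finite and depends only on $\gamma$.

Part (i) below extends the reduction to one dimension in Johnstone (1984, Theorem 4.1) and in Theorem 3 of SH. Part (ii) rests on a separation argument of the kind introduced by Stein (1955).

**Theorem 4.** *Let $p\ge2$, and let $L_w$ be balanced and include every single cell.*

*(i) If the loss is integrable, then $\delta^\kappa$ is admissible if and only if $\kappa(Z)$ is admissible for $\gamma$ under $(\kappa-\gamma)^2/\gamma$.*

*(ii) If the loss is not integrable, and $\kappa(z)>0$ for infinitely many $z$, then $\delta^\kappa$ is inadmissible.*

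*In particular, the minimax estimator (3.5) is admissible if and only if the loss is integrable.*

*Proof of (i).* Suppose that $\kappa+\bar g$ dominates $\kappa$. Letting $\gamma\to0$ shows that $\bar g(0)=0$. Add $\bar g(Z)Y/(dZ)$ to $\delta^\kappa$, reading ratios as zero when $Z=0$. By (5.5), the risk changes by
$$\frac m\gamma\mathrm E_\gamma\Bigl\{\frac{Z+d-1}{d^2Z}\bar g^2+\frac2d\bar g(\kappa-\gamma)\Bigr\}\le\frac m{d\gamma}\mathrm E_\gamma\{\bar g^2+2\bar g(\kappa-\gamma)\}.$$
Hence $\delta^\kappa$ is inadmissible.

Conversely, let $\kappa(Z)$ be admissible, and suppose that $\delta^\kappa+g$ has risk nowhere larger than that of $\delta^\kappa$. Its risk stays bounded as $\theta_i\to0$ with $\gamma$ fixed. The term of the loss for $A=\{i\}$ then forces $g_i(y)=0$ whenever $y_i=0$. The risk difference is
$$\mathrm E_\theta\,g^{\rm t}M(\theta)g+2\,\mathrm E_\theta\,g^{\rm t}M(\theta)(\delta^\kappa-\theta).$$
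Fix $\gamma$ and average over $\pi\sim r$. Fubini's theorem applies by Cauchy–Schwarz, since both risks are bounded for fixed $\gamma$. Put
$$\bar g(z)=\int\mathrm E_\pi\Bigl(\sum_ig_i\Bigm|Z=z\Bigr)dr.$$
By (5.3), the second term averages to $(2m/\gamma)\mathrm E_\gamma\,\bar g(\kappa-\gamma)$. For the first term, Cauchy–Schwarz gives
$$g^{\rm t}Mg\ge\frac{(g^{\rm t}M\theta)^2}{\theta^{\rm t}M\theta}=\frac m\gamma\Bigl(\sum_ig_i\Bigr)^2,$$
so its average is at least $(m/\gamma)\mathrm E_\gamma\bar g^2$.

It follows that $\kappa+\bar g$ is at least as good as $\kappa$ for every $\gamma$. Admissibility and strict convexity imply $\bar g=0$. The second term therefore averages to zero, and the first must do so too. Thus $g=0$.

*Proof of (ii).* For a smooth vector function $F$ with $\sum_iF_i=0$, put
$$\mathcal LF=\sum_iX_iF_i=\sum_i(X_i-X_p)F_i.$$
The fields $X_i-X_p$ are tangent to the simplex, so $\mathcal L$ acts on such zero-sum functions defined on the simplex alone. Let
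$$\Pi=\pi_1\cdots\pi_p,\qquad\omega=\Pi\sum_Aw_A|A|^2/\pi_A.$$
For a zero-sum $H$,
$$\mathcal L(\Pi H)=\Pi\Bigl\{\sum_A\frac{w_A|A|H_A}{\pi_A}+\mathcal LH\Bigr\}.$$
Since the $X_i\theta_j$ are bounded, this implies
$$|\mathcal L(\Pi H)|\le C\omega\|H\|_{C^1}.\tag{5.6}$$
For $H_i^0=1-p\pi_i$, the same formula gives $\mathcal L(\Pi H^0)=\omega+O(\Pi)$. As $\mathcal A$ contains the single cells, $\mathcal L(\Pi H^0)/\omega$ extends continuously to the closed simplex, with value 1 on the boundary.

We claim that there is a smooth zero-sum $F$, compactly supported in the open simplex, such that $\mathcal L(\Pi H^0+F)/\omega$ is positive on the closed simplex. Suppose not. By the Hahn–Banach theorem, there is then a probability measure $\nu$ on the closed simplex with
$$\int\frac{\mathcal L(\Pi H^0+F)}\omega\,d\nu\le0\qquad\text{for all such }F.$$
Taking $F=0$ shows that $\nu$ gives mass to the open simplex. Linearity in $F$ shows that the measure $\tilde r=\nu/\omega$, restricted to the open simplex, integrates every $\mathcal LF$ to zero.

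Put $\rho=\gamma^{d-1}d\gamma\,\tilde r(d\pi)$. The choice $F=f\cdot(e_i-e_p)$ and the homogeneity of the $X_i$ give $\int(X_i-X_p)f\,d\rho=0$ for every test function $f$ on $(0,\infty)^p$. Therefore
$$\int X_p(\gamma f)\,d\rho=\int\sum_iX_i(\theta_if)\,d\rho=\int\Bigl(Wf+m\gamma\frac{\partial f}{\partial\gamma}\Bigr)d\rho=0,$$
where the last step uses $W=md$. So $\rho$ satisfies (5.2). In the coordinates $s$, this says that $\nabla\rho=b\rho$ in the sense of distributions.

Each use of this equation gains one local Sobolev derivative, so $\rho$ has a smooth density. The density is not identically zero, and uniqueness for linear differential equations along lines shows that it is everywhere positive. Its logarithm has gradient $b$. This contradicts the assumption and proves the claim.

By (5.6), we can approximate $H^0+F/\Pi$ in $C^1$ by a zero-sum polynomial $H$ such that $\mathcal L(\Pi H)\ge k\omega$ for some $k>0$. Choose $n$ at least as large as the degree of $\Pi H$, with $\kappa(n)>0$. Multiplying monomials by powers of $\sum_i\pi_i$, write
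$$\Pi H=\sum_{y:\,z=n}\binom ny\pi^yg(y).$$
Here $\sum_ig_i(y)=0$, and $g(y)=0$ unless all $y_i\ge1$. Set $g(y)=0$ for $z\ne n$. Since $D_A\pi^y=y_A\pi^y$,
$$\mathrm E_\pi\{g^{\rm t}M(\pi)Y\mid Z=n\}=\mathcal L(\Pi H)\ge k\omega.$$
Every $y$ in the support of $g$ has $\pi^y\le\Pi$, so
$$\mathrm E_\pi\{g^{\rm t}M(\pi)g\mid Z=n\}\le C\omega.$$
Also, $g^{\rm t}M(\theta)\theta=0$. The risk of $\delta^\kappa-\lambda g$ minus that of $\delta^\kappa$ is therefore at most
$$\frac{\Pr(Z=n)\,\omega}\gamma\Bigl\{C\lambda^2-\frac{2k\kappa(n)}{n+d-1}\lambda\Bigr\}.$$
For small $\lambda>0$ this is negative for all $\theta$.

The final assertion of the theorem follows because $Z$ is admissible for $\gamma$, by Theorem 1. ∎

**Example 5.1 (hierarchies).** Suppose that any two sets in $\mathcal A$ are nested or disjoint. Try $\Psi=\sum_{B\in\mathcal A}k_B\log\theta_B$, which corresponds to a stick-breaking prior of the type used by Hamura (2023). Then
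$$\frac{D_A\Psi-1}{\theta_A}=\frac{\sum_{B\subseteq A}k_B-1}{\theta_A}+\sum_{B\supsetneq A}\frac{k_B}{\theta_B}.$$
By balance, the positive number $n_B=\sum_{A:\,i\in A\subseteq B}w_A$ is the same for all $i\in B$. Collecting the coefficient of $1/\theta_B$ shows that (5.1) holds if
$$k_B=\frac{w_B}{n_B}\Bigl(1-\sum_{A\subsetneq B}k_A\Bigr).$$
These equations can be solved from the smallest sets upwards. So (3.5) is admissible and minimax for every balanced hierarchy containing the single cells, whatever its depth. For $L_c$, part (i) is Theorem 3 of SH.

**Example 5.2 (two-way tables).** The loss in Example 3.2 is not integrable when $c_1,c_2>0$. Hence (3.5) dominates $Y$ but is itself inadmissible.

To see this, let $K$ be the union of the first row $A$ and the first column $B$. Replace $\theta_i$ by $t\theta_i$ for $i\in K$. In the linear system defining $b$, multiply the equations with $i\in K$ by $t$. The system is then smooth up to $t=0$, where it is block triangular with invertible diagonal blocks. So $(b_i)_{i\in K}$ converges, with its derivatives, to the field $\tilde b$ of the subfamily consisting of $A$, $B$ and the single cells of $K$.

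If the loss were integrable, $\tilde b$ would be a gradient in $s$. It is homogeneous of degree zero, so $\sum_i\tilde b_i$ would be constant. However, with $\xi=c_1(\tilde b_A-1)$ and $\zeta=c_2(\tilde b_B-1)$, the defining equations give $\sum_i\tilde b_i=|K|-\xi-\zeta$ and
$$\Bigl(1+\frac1{c_1}\Bigr)\xi+\frac{\theta_{11}}{\theta_B}\zeta=l-1,\qquad\Bigl(1+\frac1{c_2}\Bigr)\zeta+\frac{\theta_{11}}{\theta_A}\xi=k-1.$$
As $\theta_{11}\to0$, both $\xi$ and $\zeta$ tend to positive limits, and they do so strictly from below. Their sum is therefore not constant.

**Example 5.3.** Some crossing families are integrable. Let $p=3$, and give weight 1 to each single cell and each pair. Put $q=\theta_1\theta_2+\theta_1\theta_3+\theta_2\theta_3$ and $\Psi=\sum_i\log\theta_i-\frac12\log q$. Then $(D_A\Psi-1)/\theta_A$ equals $-(\gamma-\theta_i)/(2q)$ for $A=\{i\}$, and $\theta_j/(2q)$ for the pair omitting $j$. So (5.1) holds. Here $d=2$, and $ZY/(Z+1)$ is admissible and minimax.

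## 6 Concluding remarks

*A. Size of the improvement.* The gain guaranteed by (3.4) is of order $1/\gamma$ for large $\gamma$, and the estimator is simple to use. The gain guaranteed by Theorem 3 is of order $1/(\gamma\log^2\gamma)$ when $\theta_1$ and $\theta_2$ are bounded away from zero, and its constant can be very small. That estimator settles the admissibility question but is not proposed for practice.

*B. Dimension and recurrence.* Section 2.3 uses a two-dimensional argument, and Section 4 needs three independent directions. This parallels the link between admissibility and recurrence found by Brown (1971) and developed for Poisson means by Johnstone (1986).

*C. Admissible improvements.* Theorem 4 supplies an explicit admissible estimator dominating $Y$ for balanced integrable losses that include the single cells. We have not obtained one for unbalanced losses or for two-way tables.

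## Appendix

*Proof of (4.2).* Let $\partial=\partial_0+m_1\partial_1+m_2\partial_2$, and recall that $m_0=1$. Then $\partial t_0=1$ and $\partial x_a=-x_a/t_0$, so
$$\partial\Phi_0=\frac{\Phi_0}{t_0}(-1+2x_1^2+2x_2^2),\qquad\partial_a\Phi_a=\frac{\Phi_0}{t_0}\bigl(\tfrac34\cos x_a-\tfrac32x_a\sin x_a\bigr).$$
From $\cos x\ge1-x^2/2$ and $x\sin x\le x^2$ we get
$$2x^2+\tfrac34\cos x-\tfrac32x\sin x\ge\tfrac34.$$
The left side of (4.2) is therefore at least $(-1+\frac34+\frac34)\Phi_0/t_0$.

*Proof of (4.5).* Let $J(y)=1$. For $y_i\ge1$, we have $J(y-e_i)=0$ exactly when $i\in\{1,2\}$ and $y_i=1$. Also, $z(y_A+1)/(z+1)-y_A=(z-y_A)/(z+1)$. These facts give the identity
$$z\,S_Ah_a(y)=P_{A,a}+\sum_{i\in A}y_i\{\Phi_a(t(y))-\Phi_a(t(y-e_i))\}.$$

The functions $\Phi_a$ are smooth and homogeneous of degree $-1$. On the cone $0\le t_1,t_2\le t_0$, their first and second derivatives are therefore $O(t_0^{-2})$ and $O(t_0^{-3})$. The increment
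$$t(y)-t(y-e_i)=\bigl(1/z,\ I\{i=1\}/y_1,\ I\{i=2\}/y_2\bigr)$$
has length at most $2/y_i$. The segment between the two points lies in the cone and has $t_0\ge\ell/2$. By Taylor's formula, the $i$th term of the sum equals
$$\frac{y_i}z\,\partial_0\Phi_a+I\{i=1\}\partial_1\Phi_a+I\{i=2\}\partial_2\Phi_a+O(\ell^{-3}).$$
Sum over $i\in A$. Since $0\in A$, we have $0\le1-y_A/z\le\eta$, and (4.5) follows.
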